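\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\mB{{\mathbb B}}\def\mE{{\mathbb E}}\def\mP{{\mathbb P}}\def\mR{{\mathbb R}}
\def\cS{{\mathcal S}}\def\cD{{\mathcal D}}\def\cC{{\mathcal C}}\def\cN{{\mathcal N}}
\def\cR{{\mathcal R}}\def\cA{{\mathcal A}}\def\cB{{\mathcal B}}
\def\1{{\bf 1}}\def\bt{{\bf t}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{How rare are dense clusters in asymmetric binary perceptrons -- a square root law for local entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}}\vspace*{0.1in}

Typical solutions of the asymmetric binary perceptron (ABP) are isolated, and \emph{local entropy} (LE) was introduced to detect the rare ones that belong to dense clusters. We ask how rare these are, and prove that entropy $\ell$ costs margin $2\sqrt{\ell}$. For Gaussian patterns, every threshold $\kappa$, every constraint density $\alpha$, and small $\ell$, the number of solutions with LE at least $\ell$ lies between the total numbers of solutions at thresholds $\kappa+(2\pm\epsilon)\sqrt{\ell}$. The same is true of the solutions whose connected cluster has at least $e^{\ell n}$ points. Below capacity both kinds therefore form a fraction $e^{-\Theta(n\sqrt{\ell})}$ of all solutions. The law covers cluster sizes from quasipolynomial to exponential and is uniform up to capacity. It follows that near capacity the worst case LE and the entropy of the largest cluster are both $(1+o(1))\Delta^2/4$, where $\Delta$ is the excess of the maximal margin over $\kappa$. At zero threshold they vanish as $\Theta((\alpha_c-\alpha)^2)$. The proofs use no replica ansatz.

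\vspace*{0.25in}\noindent{\bf Index Terms: Binary perceptrons; Local entropy; Cluster sizes; Margins; Large deviations}.

\section{Introduction}

A perceptron stores $m$ random patterns if its $n$ weights satisfy $m$ random linear inequalities. The first thing one wants to know about it is the capacity $\alpha_c$, the largest density $\alpha=m/n$ at which this is possible. For spherical weights and zero threshold the answer is classical \cite{Cover65}, and statistical mechanics extended it to other thresholds and to storage with errors \cite{GD88}.

Binary weights took much longer. The value $\alpha_c\approx0.833$ for the zero threshold asymmetric binary perceptron (ABP) was predicted in \cite{KM89}. It is now a theorem, through the lower bound of \cite{DS19}, the sharp threshold results of \cite{Xu21,NS23}, the upper bound of \cite{Huang24}, and the verification of the remaining numerical conditions in \cite{Shm26}. Capacity says nothing about how the solutions are arranged, and that is our subject here.

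\section{Rare ABP clusters}

Almost all ABP solutions are at linear Hamming distance from every other solution. This was predicted in \cite{HK14}, proved for the symmetric binary perceptron (SBP) in \cite{PX21,ALS21}, and recently proved for the ABP in \cite{GL26}. Efficient algorithms still find solutions at positive densities \cite{KR98,ALS22}, and stable algorithms cannot reliably find isolated ones \cite{GHLS26}. The solutions of algorithmic interest thus lie in the tail of the cluster size distribution.

\subsection{Counting rare clusters -- related prior work}

Local entropy (LE) is the normalized logarithm of the number of solutions near a reference configuration. It was proposed in \cite{Bald15,Bald16} as a way to locate rare dense regions. Stojnic \cite{Sto25} studied its \emph{worst case} form, the maximum over all references, by a large deviation version of fully lifted random duality theory. On the second level of lifting he found, as \cite{Bald16} had, that the stationarity equations lose their solution in a range of small distances once $\alpha$ passes a value in $(0.77,0.78)$. His analysis follows the single best cluster. It does not say how many solutions lie in clusters of a given size.

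A second line of work connects clusters with margins. Replica computations in \cite{Bald21} suggest that dense ABP regions are organized around solutions of high margin. In one direction this is rigorous: for Rademacher patterns, almost all solutions with a fixed extra margin lie in clusters of linear diameter \cite{ALS22}. For the SBP, \cite{BEKZ} computed the number of clusters of each entropy by the replica method. The resulting curve is partly non-concave and its slope diverges at zero entropy. The authors conjectured that, as $\alpha\to0$, planting a solution of higher margin produces the most frequent clusters.

The best rigorous bound on rarity for the ABP that we know of is due to Gong and Li \cite{GL26}, and it holds for very general pattern distributions. For $k$ up to a small multiple of $n$, they bound the fraction of solutions with another solution $k$ flips away by $e^{-c\sqrt{nk}}$. A set of $e^{\ell n}$ points needs $k\geq c\ell n/\log(1/\ell)$, so the solutions with LE at least $\ell$ form a fraction at most $\exp(-cn\sqrt{\ell/\log(1/\ell)})$.

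\subsection{Counting rare clusters -- our contributions}

Let $Z_t$ be the number of solutions at threshold $t$. Let $\cD$ consist either of the solutions at threshold $\kappa$ with at least $e^{\ell n}$ solutions nearby, or of those whose connected cluster has at least $e^{\ell n}$ points. Our main result, Theorem \ref{thm:main}, states that with high probability
\begin{equation}\label{eq:law}
Z_{\kappa+(2+\epsilon)\sqrt{\ell}}\;\leq\;|\cD|\;\leq\;Z_{\kappa+(2-\epsilon)\sqrt{\ell}},\qquad\qquad \frac{\log^{12}n}{n}\leq\ell\leq\ell_0(\epsilon).
\end{equation}
This has three consequences.
\begin{enumerate}
\item[(i)] Below capacity the fraction of such solutions is $e^{-\Theta(n\sqrt\ell)}$. This improves the order of the exponent obtained from \cite{GL26} and adds a matching lower bound.
\item[(ii)] At small entropy, margins account for the entire count of dense solutions, at a rate of exchange that depends on neither $\alpha$ nor $\kappa$. This is a two-sided form of the picture in \cite{Bald21}. It also gives the ABP, at every density below capacity, the infinite slope and non-concavity predicted for the SBP in \cite{BEKZ}.
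\item[(iii)] If the maximal margin is $\kappa+\Delta$ with $\Delta$ small, the largest cluster has entropy $(1+o(1))\Delta^2/4$. The worst case LE of \cite{Bald16,Sto25} has the same value at every fixed small distance (Theorem \ref{thm:crit}).
\end{enumerate}

We never compute either side of (\ref{eq:law}). We restrict the perceptron to an arbitrary set $X$ of weights and compare the margin attainable in $X$ with the kinds of solutions that $X$ contains. Taking $X$ to be a random subset of the cube then turns these comparisons into counts.

\subsubsection{Beyond binary weights}

Two of our tools hold for any finite set of unit vectors. Theorem \ref{thm:err} shows that allowing $\eta n$ violated constraints is worth a margin of at most $O(\eta\log(1/\eta))$. Theorem \ref{thm:exch} controls the effect of a small random change of thresholds, with a tail bound much stronger than bounded differences give. The cube enters only through the number of its short displacements and a rounding procedure.

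\section{Mathematical setup and cluster entropies}

Let $G\in\mR^{m\times n}$ have independent standard normal entries and rows $g_1^T,\dots,g_m^T$, and let $\mB^n=\{\pm1/\sqrt n\}^n$. Put
\[
\cS_t=\{x\in\mB^n:Gx\geq t\1\},\qquad Z_t=|\cS_t|.
\]
A \emph{solution} is a point of $\cS_\kappa$. The norm $\|\cdot\|$ is Euclidean, and $\dist(x,x')=\|x-x'\|^2/4$ is the normalized Hamming distance. The \emph{cluster} $\cC(x)$ is the connected component of $x$ in $\cS_\kappa$ under single flips, and $\cN(x,d)=\{x'\in\cS_\kappa:\dist(x,x')\leq d\}$. We count
\[
\cD_{\rm le}(\ell,d)=\{x\in\cS_\kappa:|\cN(x,d)|\geq e^{\ell n}\},\qquad
\cD_{\rm cl}(\ell)=\{x\in\cS_\kappa:|\cC(x)|\geq e^{\ell n}\}.
\]
The finite $n$ form of the worst case LE of \cite{Sto25}, at overlap $1-2d$, is
\[
S_n(d)=\frac1n\log\max_{\bar x\in\mB^n}\big|\{x\in\cS_\kappa:\dist(x,\bar x)=\lfloor dn\rfloor/n\}\big|.
\]

Throughout, $K\geq5$ is fixed, $1/K\leq m/n\leq K$, and $|\kappa|\leq K$. Positive constants $c,C$ depend only on $K$ and may change from line to line. A quantity is \emph{small} if it is below a positive constant depending only on $K$ and on the accuracy parameter $\epsilon$ or $\gamma$, if the statement has one. An event is \emph{negligible} if its probability is at most $e^{-c'\log^2n}$ for $n\geq n_0$, where $c'>0$ and $n_0$ have the same dependence. Its complement holds \emph{with overwhelming probability} (w.o.p.). In particular, these bounds are uniform in the set $X$ below, and polynomially many negligible events have a negligible union.

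We write $\phi,\Phi$ for the standard normal density and distribution function, and $\xi,\xi_0,\xi_1,\dots$ for independent standard normals. We use the bounded differences, Gaussian concentration, isoperimetric, Slepian, Sudakov, and contraction inequalities in their textbook forms \cite{BLM,LT}. We also use the fact that, for small $\rho$,
\begin{equation}\label{eq:count}
\big|\{u\in\{0,\pm2/\sqrt n\}^n:\|u\|\leq2\rho\}\big|\leq(2e/\rho^2)^{\rho^2n}\leq e^{3\rho^2\log(1/\rho)n}.
\end{equation}

\subsection{Restricted perceptrons and associated ground state energy}

For a finite nonempty set $X$ and thresholds $\bt=(t_1,\dots,t_m)$, define the ground state energy and the Gaussian width
\[
\err(X,\bt)=\min_{x\in X}|\{a:g_a^Tx<t_a\}|,\qquad w(X)=\mE\max_{x\in X}g_1^Tx.
\]
We write $\err(X,t)$ when $\bt=t\1$. Changing one row and its threshold changes $\err$ by at most one. For deterministic $X\subseteq\mB^n$, let $\mu(X)$ be a median of the maximal margin $\max_{x\in X}\min_ag_a^Tx$, with $\mu(\emptyset)=-\infty$. The vector $\bar g=G^T\1/\sqrt m$ is standard normal, so $\|\bar g\|\leq2\sqrt n$ w.o.p. Since $\min_ag_a^Tx\leq\|\bar g\|/\sqrt m$, we always have $\mu(X)\leq K$.

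The following lemma turns statements about every $X$ into counts. Estimating the size of a set by random thinning is an old idea; see for example \cite{VV86}.

\begin{lemma}\label{lem:thin}
Let $\cA,\cB\subseteq\mB^n$ depend on $G$, and let $N_1,N_2$ be positive integers. Suppose that the event $\{|X\cap\cA|\geq N_1,\ |X\cap\cB|<N_2\}$ is negligible for every deterministic $X$. Then w.o.p.\ either $|\cA|<N_1$ or $|\cA|/N_1\leq8|\cB|/N_2$.
\end{lemma}
\begin{proof}
For $0\leq i\leq n$, let $X_i$ contain each point independently with probability $2^{-i}$. Suppose that the conclusion fails for $G$, and that $2^i\leq|\cA|/N_1<2^{i+1}$. The binomial variable $|X_i\cap\cA|$ has mean at least $N_1$, so it is at least $N_1$ with probability at least $1/2$. By Markov's inequality, $|X_i\cap\cB|\geq N_2$ has probability at most $1/4$. The negligible event for $X_i$ thus has conditional probability at least $1/4$. Sum over $i$.
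\end{proof}

\section{Cluster counts through comparison of thresholds}

We begin with two technical preliminaries. Part (a) of the first is the anti-concentration argument of \cite{CCK15}.

\begin{lemma}\label{lem:max}
Let $Y$ be a finite nonempty set of unit vectors and $M=\max_{y\in Y}g_1^Ty$.
\begin{enumerate}
\item[(a)] The density of $M$ at $s$ is at most $\phi(s)/\Phi(-s)\leq1+s_+$.
\item[(b)] For $\delta>0$, $\mP(M<t-\delta)\leq\frac{\Phi(t-\delta)}{\Phi(t)}\mP(M<t)$.
\item[(c)] If $\psi$ is $1$-Lipschitz, then $\mE\min_{y\in Y}\sum_{a\leq L}\psi(g_a^Ty)\geq L\,\mE\psi(\xi)-2\sqrt L\,w(Y)$. This also holds for compact $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The density is $\phi(s)F(s)$, where
\[
F(s)=\sum_{y\in Y}\mP\big(g_1^T(y'-(y^Ty')y)\leq(1-y^Ty')s\ \text{ for all }y'\in Y\setminus\{y\}\big).
\]
Since $F$ is nondecreasing, $1\geq\int_s^\infty\phi F\geq F(s)\Phi(-s)$.

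(b) Assume $\mP(M<t)>0$ and write it as $\Phi(u)$, so that $u\leq t$. As $M$ is $1$-Lipschitz in $g_1$, isoperimetry gives $\mP(M<t-\delta)\leq\Phi(u-\delta)$. The ratio $\Phi(u-\delta)/\Phi(u)$ increases in $u$ because $\Phi$ is log-concave.

(c) Apply symmetrization and then contraction.
\end{proof}

In the next two statements, $X$ is a finite nonempty set of unit vectors. The thresholds $t_a$ are i.i.d., lie in $[-2K,2K]$, and are independent of the rows.

\begin{lemma}\label{lem:rows}
Let $F_N(\bt)$ be the probability that no $x\in X$ satisfies the first $N$ constraints. There is $c_1>0$ such that, for $0<\delta\leq1$ and integers $0\leq L\leq c_1\delta N$,
\[
F_N(\bt-\delta\1)\leq F_{N-L}(\bt)+e^{-c_1\delta N/4}.
\]
\end{lemma}
\begin{proof}
Choose $c_1$ so that $\Phi(t-\delta)/\Phi(t)\leq1-2c_1\delta$ for $t\leq2K$. One row at a time, replace the constraint with threshold $t_a-\delta$ by one that has threshold $t_a$ and is deleted with probability $2c_1\delta$. Lemma \ref{lem:max}(b), applied to the solutions of the other constraints, shows that the probability of infeasibility does not decrease. At the end at least $L$ rows have been deleted, except with probability $e^{-c_1\delta N/4}$.
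\end{proof}

We can now prove the two comparison theorems on which the rest of the paper relies.

\begin{theorem}\label{thm:err}
Let $\eta\geq\log n/\sqrt n$ be small. If $\mE\err(X,\bt)\leq\eta n$, then w.o.p.\ $\err(X,\bt-C\eta\log(1/\eta)\1)=0$.
\end{theorem}
\begin{proof}
Let $E_k$ be the ground state energy of the first $k$ rows. By bounded differences, $E_m\leq j_0=\lceil2\eta n\rceil$ w.o.p. We show that dropping a few rows halves the energy. Precisely, if $C_0$ is a large constant, $1\leq j\leq j_0$, $L\geq C_0j\log(em/j)$, and $m/2\leq k\leq m-L$, then
\begin{equation}\label{eq:halve}
\mP(E_{k+L}\leq j,\ E_k>j/2)\leq3e^{-cL}.
\end{equation}
For $A\subseteq[k]$ with $|A|=j$, let $Y$ be the set of points of $X$ that satisfy all rows in $[k]\setminus A$. On the event in (\ref{eq:halve}) there is an $A$ for which
\begin{enumerate}
\item[(i)] some $y\in Y$ violates at most $j$ of the rows $k+1,\dots,k+L$, and
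\item[(ii)] every $y\in Y$ violates more than $j/2$ of the rows in $A$.
\end{enumerate}
Fix $A$, condition on the thresholds and on the rows in $[k]\setminus A$, and assume $Y\neq\emptyset$. Put $w=w(Y)$, $\psi(s)=\min\{1,(-2K-s)_+\}$, and $b=\mE\psi(\xi)>0$. Note that $\psi(s)\leq\1\{s<t_a\}$.

Suppose $w\leq b\sqrt L/4$. By Lemma \ref{lem:max}(c), the least number of violations in (i) has mean at least $bL/2$. Since $j\leq bL/4$, bounded differences show that (i) has probability at most $e^{-cL}$.

Suppose $w>b\sqrt L/4$, so that $w\geq8K\sqrt j$ when $C_0$ is large. Put $g_A=j^{-1/2}\sum_{a\in A}g_a$, let $y\in Y$ maximize $g_A^Ty$, and write $g_a^Ty=g_A^Ty/\sqrt j+r_a$ for $a\in A$. As $y$ depends only on $g_A$, the sum $\sum r_a^2$ has the $\chi^2_{j-1}$ law. If $g_A^Ty\geq w/2$, each violated row has $r_a<-w/(4\sqrt j)$. So (ii) forces $g_A^Ty<w/2$ or $\sum r_a^2>w^2/32$. Each has probability at most $e^{-cw^2}\leq e^{-cL}$.

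These constants $c$ do not depend on $C_0$, and there are at most $(em/j)^j\leq e^{L/C_0}$ sets $A$. This proves (\ref{eq:halve}).

Apply (\ref{eq:halve}) repeatedly with $j_{i+1}=\lfloor j_i/2\rfloor$ and $L_i=\lceil C_0j_i\log(em/j_i)+\log^2n\rceil$, until $j_i=0$. In all, $\sum L_i\leq C\eta n\log(1/\eta)\leq m/2$ rows are dropped, and w.o.p.\ the remaining system is feasible. Lemma \ref{lem:rows} restores the dropped rows at the stated cost in margin.
\end{proof}

\begin{theorem}\label{thm:exch}
Let $Y$ be a finite nonempty set of vectors with a common norm in $[1/2,1]$. Let the pairs $(t_a,t_a')$ be i.i.d.\ and independent of $G$, and let $0<\theta\leq1$ satisfy $\mE[(1+|t_1|+|t_1'|)\,|t_1-t_1'|]\leq\theta$. Put
\[
D=\err(Y,\bt')-\err(Y,\bt),\qquad W=\int_\mR(1+|s|)\big(\mP(t_1'>s)-\mP(t_1>s)\big)_+\,ds.
\]
Then $\mE D\leq4mW$ and
\[
\mP\big(D>4mW+7\theta^{9/8}m\big)\leq e^{-\theta^{7/4}m}.
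\]
\end{theorem}
\begin{proof}
Write $\sigma_a=(g_a,t_a,t_a')$. Changing the thresholds one at a time gives $D=\sum_aD_a$, where
\[
D_a=\1\{M_a<t_a'\}-\1\{M_a<t_a\},\qquad M_a=\max_{y\in Y_a}g_a^Ty.
\]
Here $Y_a$ is the set of minimizers of the number of violated rows other than $a$, with thresholds $\bt'$ before $a$ and $\bt$ after $a$. This set does not depend on $\sigma_a$. Given the other triples, $M_a$ has density at most $4(1+|s|)$ by Lemma \ref{lem:max}(a). Hence $D_a$ has conditional mean at most $4W$ and conditional second moment at most $4\theta$. This proves the bound on $\mE D$, and for $0<\lambda\leq1$ it gives
\begin{equation}\label{eq:mgf}
\log\mE\big[e^{\lambda D_a}\mid(\sigma_b)_{b\neq a}\big]\leq4\lambda W+4\lambda^2\theta.
\end{equation}

Put $R=\theta^{7/4}m$ and $L=\theta^{1/2}m$. Suppose that the event in the theorem has probability greater than $e^{-R}$, and let $Q$ be $\mP$ conditioned on it. For $I\subseteq[m]$, obtain $Q^I$ from $Q$ by resampling the triples outside $I$ independently from $\mP$. Put $k(I)=\KL(Q^I\|\mP)\in[0,R]$. We now trim coordinates as in \cite{Austin18}. Start from $I=[m]$, and remove any $a$ with $k(I)-k(I\setminus\{a\})>R/L$ for as long as one exists. Fewer than $L$ indices are removed.

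By the chain rule, $k(I)-k(I\setminus\{a\})$ is the mean relative entropy of the conditional law of $\sigma_a$ under $Q^I$, given the other triples. For the final $I$ it is at most $R/L=\theta^{5/4}$ for every $a$. Apply the entropy inequality $\lambda\mE_{Q'}f\leq\log\mE_{P'}e^{\lambda f}+\KL(Q'\|P')$ to these conditional laws. With (\ref{eq:mgf}) and $\lambda=\theta^{1/8}$, it gives
\[
\mE_{Q^I}D\leq m\big(4W+4\lambda\theta+\theta^{5/4}/\lambda\big)=4mW+5\theta^{9/8}m.
\]
Next, $\mE_QD-\mE_{Q^I}D=\mE_Qf$ for $f=D-\mE[D\mid(\sigma_a)_{a\in I}]$. One triple changes $D$ by at most $2$, so bounded differences give $\log\mE e^{sf}\leq s^2L/2$ for all $s$. The entropy inequality then gives $\mE_Qf\leq\sqrt{2LR}=\sqrt2\,\theta^{9/8}m$. Thus $\mE_QD<4mW+7\theta^{9/8}m$, which contradicts the definition of $Q$.
\end{proof}

We will also use Theorem \ref{thm:exch} when $(t_a,t_a')$ is a function of $g_a^Tv$ and $Y$ is orthogonal to $v$. This is legitimate because the restriction of $G$ to $v^\perp$ is independent of $Gv$.

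\subsection{Application to clusters}

\subsubsection{Entropy and margin}

We first show that two nearby solutions force some extra margin. This is a counterpart, for restricted perceptrons, of the freezing estimate of \cite{GL26}, which was proved there by Poissonization and the FKG inequality.

\begin{lemma}\label{lem:pair}
There is $\rho_0=\rho_0(K)>0$ with the following property. Let $|t|\leq K+1$, $\log^4n/\sqrt n\leq\rho\leq\rho_0$, and $\mu(X)\leq t+\rho/(3\log(1/\rho))$. Then w.o.p.\ there are no $x\in X\cap\cS_t$ and $x'\in\cS_t$ with $\rho\leq\|x-x'\|\leq\rho_0$.
\end{lemma}
\begin{proof}
There are at most $n$ possible distances and $\rho/\log(1/\rho)$ is increasing, so it is enough to treat distance exactly $\rho$. Put $\Lambda=\log(1/\rho)$. Fix $u=x'-x$ and set $z_a=g_a^Tu/\rho$. The set of midpoints $Y=\{x+u/2:x\in X,\ x+u\in\mB^n\}$ is orthogonal to $u$, and its points have norm $\sqrt{1-\rho^2/4}$. Take
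\[
t_a=t+\rho|z_a|/2,\qquad t_a'=t+\rho(z_a+1/\Lambda)/2.
\]
A pair as in the statement with difference $u$ gives $\err(Y,\bt)=0$. Also $\err(X,t+\rho/(2\Lambda))\leq\err(Y,\bt')$.

For $0\leq r\leq\Lambda/2$, the bound $\phi(s)/\Phi(-s)\leq1+s_+$ gives $\Phi(1/\Lambda-r)\leq e^{(1+r)/\Lambda}\Phi(-r)\leq2\Phi(-r)$. So $\mP(z_1+1/\Lambda>r)\leq\mP(|z_1|>r)$ for all $r\leq\Lambda/2$, and
\[
W\leq C\rho\int_{\Lambda/2}^\infty(1+r)\Phi(1-r)\,dr\leq\rho^2.
\]
Apply Theorem \ref{thm:exch} with $\theta=C\rho$. Its failure probability $e^{-c\rho^{7/4}n}$ survives the union bound (\ref{eq:count}) over $u$. So w.o.p.\ the existence of a pair implies $\err(X,t+\rho/(2\Lambda))\leq\eta n$, where $\eta=\rho/\Lambda^3$.

To finish we record a consequence of Theorem \ref{thm:err}. For $|s|\leq2K$ and small $\eta\geq\log n/\sqrt n$,
\begin{equation}\label{eq:med1}
\mu(X)\leq s-C\eta\log(1/\eta)\quad\Longrightarrow\quad\err(X,s)>\eta n\ \text{ w.o.p.}
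\end{equation}
Indeed, $\mE\err(X,s)\leq2\eta n$ would contradict the definition of the median, and otherwise bounded differences apply. In our case $C\eta\log(1/\eta)\leq\rho/(6\Lambda)$, so (\ref{eq:med1}) excludes the pair.
\end{proof}

Put $\zeta=C\log^2n/\sqrt n$. If $\mu(X)\geq s$, then $\err(X,s)$ has median zero, and so has mean at most $C\sqrt n$. Theorem \ref{thm:err} and (\ref{eq:med1}) therefore give, for $|s|\leq2K$,
\begin{equation}\label{eq:med2}
\mu(X)\geq s\ \Longrightarrow\ X\cap\cS_{s-\zeta}\neq\emptyset\ \text{ w.o.p.},\qquad
\mu(X)\leq s-\zeta\ \Longrightarrow\ X\cap\cS_s=\emptyset\ \text{ w.o.p.}
\end{equation}

\begin{lemma}\label{lem:ent}
Let $|t|\leq K+1$, and let $\delta\geq\log^3n/\sqrt n$ be small.
\begin{enumerate}
\item[(a)] If $\mu(X)\geq t+\delta$, then $|X\cap\cS_t|\geq e^{c\delta n}$ w.o.p.
\item[(b)] If $\mu(X)\leq t+\delta$, then $|X\cap\cS_t|\leq e^{C\delta n}$ w.o.p.
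\end{enumerate}
\end{lemma}
\begin{proof}
(a) By (\ref{eq:med2}), $X$ meets $\cS_{t+\delta/2}$ w.o.p. By Lemma \ref{lem:rows}, w.o.p.\ some point of $X\cap\cS_t$ satisfies $L=\lfloor c_1\delta m/2\rfloor$ further independent constraints with threshold $t$. Given $G$, this has probability at most $|X\cap\cS_t|\,\Phi(-t)^L$. Hence $|X\cap\cS_t|\geq\frac12\Phi(-t)^{-L}$ w.o.p.

(b) Put $Y=X\cap\cS_t$. By Lemma \ref{lem:pair} with $\rho=\delta^{2/3}$ and by (\ref{eq:count}), w.o.p.\ each point of $Y$ has at most $e^{\delta n}$ points of $Y$ within distance $\rho_0$. Suppose that this holds, that $\|\bar g\|\leq2\sqrt n$, and that $|Y|>e^{(B+1)\delta n}$ for a large constant $B$. Then $Y$ has $e^{B\delta n}$ points at mutual distances at least $\rho_0$. Let $g'$ be an independent standard normal vector. By Sudakov's inequality and concentration, with conditional probability at least $1/2$ some $x\in Y$ has $x^Tg'\geq b\sqrt n$, where $b=c\sqrt{B\delta}$. Choose $\vartheta\in(0,\pi/2)$ with $\sin\vartheta=b/4$, and put
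\[
\tilde G=G+m^{-1/2}\,\1\big((\cos\vartheta-1)\bar g+\sin\vartheta\,g'\big)^T.
\]
This replaces $\bar g$ by $\cos\vartheta\,\bar g+\sin\vartheta\,g'$, so $\tilde G$ has the same law as $G$. Every entry of $\tilde Gx-Gx$ is at least $\sqrt{n/m}\,(b^2/4-b^2/8)$, which exceeds $2\delta$ for large $B$. Thus $\tilde Gx\geq(t+2\delta)\1$, a negligible event by (\ref{eq:med2}).
\end{proof}

For $|t|\leq K+1$ and small $\delta\geq2\log^3n/\sqrt n$, it follows that w.o.p.
\begin{equation}\label{eq:ratio}
Z_{t+\delta}\leq e^{-c\delta n}Z_t,\qquad Z_t\leq e^{C\delta n}\max\{1,Z_{t+\delta}\}.
\end{equation}
For the first bound, compare $\mu(X)$ with $t+\delta/2$: either $X\cap\cS_{t+\delta}=\emptyset$ w.o.p., or $|X\cap\cS_t|\geq e^{c\delta n}$ w.o.p. For the second, compare it with $t+2\delta$: either $X\cap\cS_{t+\delta}\neq\emptyset$ w.o.p., or $|X\cap\cS_t|\leq e^{C\delta n}$ w.o.p. Lemma \ref{lem:thin} applies in both cases.

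\subsubsection{Upper bound -- large clusters force margin}

Fix $0<\gamma\leq1/400$. A \emph{$\rho$-star} is a set of $k=\lceil\rho^{\gamma-1}\rceil$ points $x^1,\dots,x^k\in\mB^n$ for which some $x^\circ\in\mR^n$ satisfies
\begin{equation}\label{eq:star}
(1-\gamma)\rho^2\leq\|x^i-x^\circ\|^2\leq\rho^2,\qquad(x^i-x^\circ)^T(x^j-x^\circ)\leq\gamma\rho^2\quad(i\neq j).
\end{equation}
Stars are close relatives of the equidistant tuples in the SBP first moment computations of \cite{Bald20,GKPX22}. Write $h(\rho)=\rho\sqrt{2\log(1/\rho)}$.

\begin{lemma}\label{lem:star}
Let $\rho\geq\log^4n/\sqrt n$ be small and $\mu(X)\leq\kappa+(1-9\sqrt\gamma)h(\rho)$. Then w.o.p.\ no $\rho$-star contained in $\cS_\kappa$ meets $X$.
\end{lemma}
\begin{proof}
Put $\Lambda=\log(1/\rho)$, $h=h(\rho)$, $\eta=\rho/\Lambda^3$, and $k'=\lceil1/\gamma\rceil$. The \emph{shape} of an ordered star is the list of vectors $u^i=x^i-x^1$, each of norm at most $2\rho$. Let $\bar u$ be the average of $u^1,\dots,u^{k'}$. By (\ref{eq:star}), $\|x^1+\bar u-x^\circ\|^2\leq2\gamma\rho^2$, and hence $\rho/2\leq\|\bar u\|\leq2\rho$. We take two union bounds. The first is over whole shapes, and the second is over their first $k'$ vectors only.

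\emph{The point $x^1+\bar u$ has large margin on most rows.} For a fixed star and a standard normal $g$,
\[
\max_ig^T(\bar u-u^i)=g^T(x^1+\bar u-x^\circ)+\max_ig^T(x^\circ-x^i).
\]
The first term is at least $-2\sqrt{2\gamma}\,h$, except with probability $\rho^4$. The normalized vectors $(x^\circ-x^i)/\|x^\circ-x^i\|$ have inner products at most $2\gamma$. By Slepian's inequality, the maximum of $g$ over them stochastically dominates $\sqrt{2\gamma}\,\xi_0+\sqrt{1-2\gamma}\max_{1\leq i\leq k}\xi_i$. We have $\mP(\xi_0<-2\sqrt{2\Lambda})\leq\rho^4$, and for small $\rho$
\[
\mP\Big(\max_{1\leq i\leq k}\xi_i<(1-\gamma)\sqrt{2\Lambda}\Big)\leq\exp\big(-c\rho^{-\gamma(1-\gamma)}/\sqrt\Lambda\big)\leq\rho^4.
\]
So, except with probability $3\rho^4$,
\begin{equation}\label{eq:good}
\max_ig^T(\bar u-u^i)\geq(1-4\gamma-4\sqrt{2\gamma})h\geq(1-7\sqrt\gamma)h.
\end{equation}
This event depends on the star only through its shape. It fails on at least $\eta n$ rows with probability at most $(3e\rho^4m/(\eta n))^{\eta n}\leq e^{-\eta n}$. By (\ref{eq:count}) there are at most $e^{3k\rho^2\Lambda n}\leq e^{\eta n/2}$ shapes. Hence w.o.p.\ every star contained in $\cS_\kappa$ satisfies
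\begin{equation}\label{eq:center}
g_a^T(x^1+\bar u)\geq\kappa+(1-7\sqrt\gamma)h\quad\text{for all but $\eta n$ rows.}
\end{equation}

\emph{The shift $\bar u$ can be removed.} Fix $u^1,\dots,u^{k'}$, and put $v=\bar u/\|\bar u\|$ and $z_a=g_a^Tv$. Since $x^1$ and $x^1+u^i$ are unit vectors, $(x^1)^Tu^i=-\|u^i\|^2/2$. So $b=v^Tx^1$ is determined by the fixed vectors, and $|b|\leq4\rho$. Take $Y=\{x-bv:x\in X,\ v^Tx=b\}$ and
\[
t_a=\kappa+(1-7\sqrt\gamma)h-\|\bar u\|z_a-bz_a,\qquad t_a'=\kappa+(1-8\sqrt\gamma)h-bz_a.
\]
If $x^1\in X$, then (\ref{eq:center}) gives $\err(Y,\bt)\leq\eta n$. Also $\err(X,\kappa+(1-8\sqrt\gamma)h)\leq\err(Y,\bt')$. The difference $t_a'-t_a=\|\bar u\|z_a-\sqrt\gamma\,h$ is positive only if $z_a>\sqrt{\gamma\Lambda/2}$. Therefore
\[
W\leq\mE\big[(1+|t_1|+|t_1'|)(t_1'-t_1)_+\big]\leq C\rho\,\mE\big[(1+\xi^2)\1\{\xi>\sqrt{\gamma\Lambda/2}\}\big]\leq\rho^{1+\gamma/5}.
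\]
Theorem \ref{thm:exch} with $\theta=Ch$ gives $\err(Y,\bt')\leq\err(Y,\bt)+\eta n$, except with probability $e^{-ch^{7/4}n}$. This survives the union bound over the at most $e^{3k'\rho^2\Lambda n}$ choices of $u^1,\dots,u^{k'}$.

So w.o.p.\ a star in $\cS_\kappa$ that meets $X$ implies $\err(X,\kappa+(1-8\sqrt\gamma)h)\leq2\eta n$. This is negligible by (\ref{eq:med1}), because $C\eta\log(1/\eta)\leq\sqrt\gamma\,h$.
\end{proof}

From now on $\ell\geq\log^{12}n/n$ is small. Put $r_j=(1-\gamma^2)^{j/2}\ell^{1/3}$, and let $J$ be the first index with $h(r_J)^2\leq4(1-\gamma)\ell$. For $j<J$ we have $r_j\geq\sqrt{\ell/\log(1/\ell)}$, so Lemma \ref{lem:star} applies at these scales. Also $J\leq C\gamma^{-2}\log(1/\ell)$.

\begin{lemma}\label{lem:cover}
Any set of at least $e^{\ell n}$ points of $\mB^n$ that lies in a Euclidean ball of radius $r_0$ contains an $r_j$-star for some $j<J$.
\end{lemma}
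\begin{proof}
Suppose that there is no such star. Consider the points of the set in a ball of radius $r=r_j$, $j<J$, with any center $x^\circ$. Choose a maximal family $x^1,x^2,\dots$ of them satisfying (\ref{eq:star}) with $\rho=r$. It has fewer than $\lceil r^{\gamma-1}\rceil\leq n$ members. Each point $x$ under consideration has $\|x-x^\circ\|^2<(1-\gamma)r^2$, or else has $(x-x^\circ)^T(x^i-x^\circ)>\gamma r^2$ for some $i$. In the second case
\[
\|x-x^\circ-\gamma(x^i-x^\circ)\|^2\leq r^2-2\gamma^2r^2+\gamma^2r^2=r_{j+1}^2.
\]
So these points are covered by $n$ balls of radius $r_{j+1}$. By induction, the whole set is covered by $n^J<e^{\gamma\ell n/2}$ balls of radius $r_J$.

Let $x$ be uniform on the cube points of one such ball. Put $p_i=\mP(x_i>0)$ and $v_i=p_i(1-p_i)$, so that $\frac4n\sum v_i=\mE\|x-\mE x\|^2\leq r_J^2$. The entropy of $x_i$ is
\[
v_i\log(1/v_i)-p_i^2\log p_i-(1-p_i)^2\log(1-p_i)\leq v_i\log(e^2/v_i).
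\]
By subadditivity and concavity, the entropy of $x$ is at most $n\frac{r_J^2}4\log\frac{4e^2}{r_J^2}\leq(1-\gamma/2)\ell n$. The set therefore has fewer than $e^{\ell n}$ points, a contradiction.
\end{proof}

Given $0<\epsilon\leq1$, take $\gamma=(\epsilon/40)^2$. Then $(1-9\sqrt\gamma)h(r_j)\geq(2-\epsilon/2)\sqrt\ell$ for $j<J$. Let $\cR$ be the set of solutions that have another solution at Euclidean distance in $[r_0,\rho_0]$, or that belong to an $r_j$-star of solutions for some $j<J$.

If $\mu(X)\leq\kappa+(2-\epsilon/2)\sqrt\ell$, Lemmas \ref{lem:pair} and \ref{lem:star} give $X\cap\cR=\emptyset$ w.o.p. Otherwise, Lemma \ref{lem:ent}(a) gives $|X\cap\cS_{\kappa+(2-\epsilon)\sqrt\ell}|\geq e^{c\epsilon\sqrt\ell\,n}$ w.o.p. By Lemma \ref{lem:thin}, w.o.p.
\[
|\cR|\leq8e^{-c\epsilon\sqrt\ell\,n}Z_{\kappa+(2-\epsilon)\sqrt\ell}.
\]
Put $d_0=\rho_0^2/4$. If a solution $x$ is not in $\cR$, then $\cN(x,d_0)$ lies within Euclidean distance $r_0$ of $x$. So does $\cC(x)$, since single flips cannot jump over $[r_0,\rho_0]$. If either set has at least $e^{\ell n}$ points, Lemma \ref{lem:cover} places a point of $\cR$ within distance $r_0$ of $x$. By (\ref{eq:count}), w.o.p.
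\begin{equation}\label{eq:upper}
|\cD_{\rm le}(\ell,d_0)\cup\cD_{\rm cl}(\ell)|\leq e^{\ell^{2/3}\log(1/\ell)n}|\cR|\leq Z_{\kappa+(2-\epsilon)\sqrt\ell}.
\end{equation}

\subsubsection{Lower bound -- margin creates large clusters}

In this part $0<\epsilon\leq1/4$, $\delta=\sqrt\ell$, and $\Lambda=\log(1/\ell)$. To reach the constant $2$ we need a point of high margin for which few constraints are nearly tight.

\begin{lemma}\label{lem:slack}
Let $\mu(X)\geq-K$ and $t=\mu(X)-\epsilon\delta$. Then w.o.p.\ some $x\in X\cap\cS_t$ has $g_a^Tx\geq t+3\delta$ on all but $\delta\Lambda^3n$ rows.
\end{lemma}
\begin{proof}
Independently for each $a$, let $\tau_a=3\delta$ with probability $\Lambda^{-2}$ and $\tau_a=0$ otherwise. The bound on the mean in Theorem \ref{thm:exch} gives
\[
\mE\err(X,\mu(X)\1+\tau)\leq C\sqrt n+C\delta n/\Lambda^2\leq C\delta n/\Lambda^2.
\]
Theorem \ref{thm:err} removes these errors at a cost $C\delta/\Lambda\leq\epsilon\delta$ in margin. So w.o.p.\ some $x\in X$ has $Gx\geq t\1+\tau$. By Lemma \ref{lem:ent}(b), $|X\cap\cS_t|\leq e^{C\delta n}$ w.o.p. If $G$ satisfies this bound and the lemma fails for $G$, then such an $x$ exists with conditional probability at most $e^{C\delta n}(1-\Lambda^{-2})^{\delta\Lambda^3n}\leq1/2$. These $G$ therefore form a negligible set.
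\end{proof}

We build a cluster around this point by random flips followed by a repair. Multiscale repair and interpolation go back to \cite{KR98,ALS22}. Our version works at all points of the cube at once. Put $p_n=\log^4n/n$. W.o.p.\ $G$ has the following properties, for a constant $C_1\geq1$.
\begin{enumerate}
\item[(R1)] $|G_{ai}|\leq\log n$ and $\|g_a\|^2\leq n+n^{3/4}$ for all $a,i$.
\item[(R2)] $\sum_{i\in F}G_{ai}^2\leq C\beta n\log(1/\beta)$ for all $a$, all $p_n\leq\beta\leq1/2$, and all $|F|\leq\beta n$.
\item[(R3)] For each $r\in\mR^m$ there is $q\in\mR^n$ with $\|q\|_\infty\leq C_1\|r\|/n$ and $\|r-Gq\|_\infty\leq C_1\|r\|/\sqrt n$.
\end{enumerate}
The first two follow from Gaussian and $\chi^2$ tails and union bounds. The third is a Kashin representation \cite{LV10}. By duality it says that $\|y\|\leq C_1(\|G^Ty\|_1/n+\|y\|_1/\sqrt n)$ for all $y\in\mR^m$. It suffices to check this on $Y=\{\|y\|=1,\ \|y\|_1\leq b\sqrt n\}$ for one constant $b>0$. For every $T>0$, $w(Y)\leq Tb\sqrt n+(m\,\mE(|\xi|-T)_+^2)^{1/2}$. This is at most $\sqrt n/10$ if $T$ is large and $b$ is then small. Lemma \ref{lem:max}(c), applied to the columns of $G$ with $\psi=|\cdot|$, and Gaussian concentration give $\min_Y\|G^Ty\|_1\geq n/2$ w.o.p.

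Fix a matrix $G$ with these properties. Put $\omega(p)=\sqrt{p\log(1/p)}$ and $V(x,t)=\|(t\1-Gx)_+\|/\sqrt n$. Let $z$ be obtained from $x\in\mB^n$ by flipping the coordinates independently with probabilities $\pi_i$. Suppose that $\frac1n\sum_i\pi_iG_{ai}^2\leq(1+n^{-1/4})p$, where $p_n\leq p\leq e^{-4}$. Then
\begin{equation}\label{eq:flip}
g_a^T\mE z\geq t+s\,\omega(p)\quad\Longrightarrow\quad\mE(t-g_a^Tz)_+^2\leq p^{(1+s)/2-o(1)},
\end{equation}
where $o(1)\to0$ uniformly as $n\to\infty$. To see this, take $\lambda=\frac12\sqrt{\log(1/p)/p}$ and $s_i=2\lambda G_{ai}x_i$. By (R1), $|s_i|\leq1/\sqrt{\log n}$, so
\[
\mE e^{-\lambda g_a^T(z-\mE z)}\leq\exp\Big(\sum_i\pi_i(e^{s_i}-1-s_i)\Big)\leq e^{(2+o(1))\lambda^2p}=p^{-1/2-o(1)}.
\]
Now use $u_+^2\leq\lambda^{-2}e^{\lambda u}$, $\lambda^{-2}\leq p$, and $e^{-\lambda\omega(p)}=p^{1/2}$.

\begin{lemma}\label{lem:repair}
Assume (R1)--(R3), and let $\beta\geq p_n$ be small.
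\begin{enumerate}
\item[(a)] If $|t|\leq K+2$, $x\in\mB^n$, and $V(x,t)\leq\beta$, then some $x'\in\cS_{t-C\omega(\beta)}$ has $\dist(x,x')\leq C\beta$.
\item[(b)] If $|t|\leq K+1$, $x,x'\in\cS_t$, and $\dist(x,x')\leq\beta$, then single flips join $x$ to $x'$ inside $\cS_{t'}$, where $t'=t-C\sqrt\beta\log(1/\beta)-C\log^5n/\sqrt n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply (R3) to $r=(t\1-Gx)_+$, and put $y=(x+q)/(1+C_1\beta)$. Then $Gy\geq(t-C\beta)\1$. Moreover $y=\mE z$ for independent flips of $x$ with probabilities $\pi_i=(1-y_i/x_i)/2\in[0,C_1\beta]$. Use (\ref{eq:flip}) with $p=C_1\beta$ and $s=9$. By Markov's inequality, some outcome $z$ has
\[
\dist(x,z)\leq3C_1\beta,\qquad V(z,t-C\omega(\beta))\leq\beta^2.
\]
Repeat this step with $\beta/2,\beta/4,\dots$, ending with the step whose parameter $\beta'$ lies in $[p_n,2p_n)$. Every remaining violation is then at most $\sqrt n\,\beta'^2\leq\omega(\beta')$. The distances and the losses of margin are bounded by geometric series.

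(b) Let $C_2$ be a large constant and suppose $\beta\geq C_2p_n$. Flip each coordinate of $x$ on which $x$ and $x'$ differ with probability $1/2$. The mean $(x+x')/2$ has margin at least $t$. By (R2), (\ref{eq:flip}) applies with $p=C\beta\log(1/\beta)$ and $s=9$. By the inequalities of Markov and Hoeffding, some outcome $z$ has $V(z,t-9\omega(p))\leq\beta/C_2$ and has distance at most $0.55\beta$ from both ends. Part (a) turns it into a point of $\cS_{t-C\sqrt\beta\log(1/\beta)}$ at distance at most $0.6\beta$ from both ends. Recurse on the two halves until the parameter drops below $C_2p_n$. The losses are again bounded by a geometric series. Each remaining gap consists of $O(\log^4n)$ flips. By (R1), making them in any order costs a margin of $O(\log^5n/\sqrt n)$.
\end{proof}

\begin{lemma}\label{lem:grow}
If $\mu(X)\geq\kappa+(2+8\epsilon)\sqrt\ell$, then w.o.p.\ $X$ meets $\cD_{\rm le}(\ell,\ell)\cap\cD_{\rm cl}(\ell)$.
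\end{lemma}
\begin{proof}
Assume (R1)--(R3) and take $x$ from Lemma \ref{lem:slack}. Its margins are at least $\kappa+(2+7\epsilon)\delta$, and all but $\delta\Lambda^3n$ of them are at least $\kappa+(5+7\epsilon)\delta$. Let $p$ be the small root of $\omega(p)=(1+\epsilon)\delta$. Put $t_0=\kappa+\epsilon\delta$, $N=\lceil\Lambda^2\rceil$, and $\beta=p/N$. Then $p$ is of order $\ell/\Lambda$ and $\beta$ is of order $\ell/\Lambda^3$, so $\beta\geq p_n$.

Give the coordinates independent uniform labels in $[0,1]$. For $0\leq j\leq N$, obtain $z^j$ from $x$ by flipping the coordinates with label at most $j\beta$. As $\mE z^j=(1-2j\beta)x$ and $Cp\leq\epsilon\delta$, we have $g_a^T\mE z^j\geq t_0+(2+2\epsilon)\omega(p)$ on every row, and $g_a^T\mE z^j\geq t_0+5\omega(p)$ on all but $\delta\Lambda^3n$ rows. By (\ref{eq:flip}),
\[
\mE V(z^j,t_0)^2\leq\delta\Lambda^3p^{3/2+\epsilon-o(1)}+Kp^{3-o(1)}\leq p^{2+\epsilon/2}.
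\]
The probability that $V(z^j,t_0)>\beta$ for some $j\geq1$ is thus at most $N^3p^{\epsilon/2}\leq1/4$. Adding Chernoff bounds, with probability at least $1/2$ we have
\begin{equation}\label{eq:event}
V(z^j,t_0)\leq\beta\ \text{ and }\ \dist(z^{j-1},z^j)\leq2\beta\ \text{ for }1\leq j\leq N,\qquad\dist(x,z^N)\geq(1-\epsilon)p.
\end{equation}
On this event, repair each $z^j$ to a point $\tilde z^j$ by Lemma \ref{lem:repair}(a), keeping $\tilde z^0=x$. Join consecutive points by Lemma \ref{lem:repair}(b). The margin along the path falls below $t_0$ by at most
\[
C\sqrt\beta\log(1/\beta)+C\log^5n/\sqrt n\leq C\delta/\sqrt\Lambda+C\delta/\log n\leq\epsilon\delta.
\]
Hence $\tilde z^N\in\cC(x)$. Also $\dist(x,\tilde z^N)\leq2p+C\beta\leq\ell$.

It remains to count the endpoints. Each value of $z^N$ allowed by (\ref{eq:event}) has probability at most
\[
p^{(1-\epsilon)pn}=e^{-(1-\epsilon)(1+\epsilon)^2\ell n}\leq e^{-(1+\epsilon/2)\ell n}.
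\]
So at least $\frac12e^{(1+\epsilon/2)\ell n}$ values occur. By (\ref{eq:count}), at most $e^{C\ell n/\Lambda^2}$ of them are repaired to the same point. Thus $|\cC(x)\cap\cN(x,\ell)|\geq e^{\ell n}$.
\end{proof}

If the hypothesis of Lemma \ref{lem:grow} fails, then $X\cap\cS_{\kappa+(2+9\epsilon)\sqrt\ell}=\emptyset$ w.o.p.\ by (\ref{eq:med2}). Lemma \ref{lem:thin} and (\ref{eq:ratio}) now give, w.o.p.,
\begin{equation}\label{eq:lower}
|\cD_{\rm le}(\ell,\ell)\cap\cD_{\rm cl}(\ell)|\geq\tfrac18Z_{\kappa+(2+9\epsilon)\sqrt\ell}\geq Z_{\kappa+(2+10\epsilon)\sqrt\ell}.
\end{equation}

The two bounds together give our main result.

\begin{theorem}[Square root law]\label{thm:main}
For every $K\geq5$ there is $d_0>0$, and for every $0<\epsilon\leq1$ there is $\ell_0=\ell_0(K,\epsilon)>0$, such that the following holds. Let
\[
1/K\leq m/n\leq K,\qquad|\kappa|\leq K,\qquad\frac{\log^{12}n}n\leq\ell\leq\ell_0,\qquad\ell\leq d\leq d_0,
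\]
and let $\cD$ be either $\cD_{\rm le}(\ell,d)$ or $\cD_{\rm cl}(\ell)$. Then w.o.p.
\[
Z_{\kappa+(2+\epsilon)\sqrt\ell}\leq|\cD|\leq Z_{\kappa+(2-\epsilon)\sqrt\ell}.
\]
Moreover, w.o.p.\ $|\cD|\leq e^{-cn\sqrt\ell}Z_\kappa$, and $|\cD|\geq e^{-Cn\sqrt\ell}Z_\kappa$ whenever the latter quantity exceeds one.
\end{theorem}
\begin{proof}
The set $\cD_{\rm le}(\ell,d)$ increases with $d$. Combine (\ref{eq:upper}) with (\ref{eq:lower}), using $\epsilon/10$ in the latter. The last statement follows from (\ref{eq:ratio}).
\end{proof}

Suppose that $\frac1n\log Z_t$ converges in probability to $s(t)>0$ for $t$ near $\kappa$, and that $s$ has a right derivative $s'(\kappa)$. Theorem \ref{thm:main} then reads $|\cD|/Z_\kappa=\exp(-(2+o(1))|s'(\kappa)|\,n\sqrt\ell)$, as $n\to\infty$ and then $\ell\to0$.

\subsection{Evaluation near capacity}

The constants in Theorem \ref{thm:main} do not degenerate as the solutions disappear. We can therefore read off the size of the largest cluster near capacity. Let $\Delta=\mu(\mB^n)-\kappa$ be the median excess margin, and put $S_n^{\rm cl}=\frac1n\log\max_{x\in\cS_\kappa}|\cC(x)|$.

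\begin{theorem}\label{thm:crit}
For every $0<\epsilon\leq1/2$ there is $\Delta_0=\Delta_0(K,\epsilon)>0$ such that, if $\log^7n/\sqrt n\leq\Delta\leq\Delta_0$ and $\Delta^2\leq d\leq d_0/2$, then w.o.p.
\[
\Big|S_n^{\rm cl}-\frac{\Delta^2}4\Big|\leq\epsilon\Delta^2,\qquad\Big|S_n(d)-\frac{\Delta^2}4\Big|\leq\epsilon\Delta^2.
\]
For $\kappa=0$, fixed $0<d\leq d_0/2$, and $m=\lfloor\alpha n\rfloor$ with $\alpha<\alpha_c$ fixed and close enough to $\alpha_c$, both quantities lie w.o.p.\ between $c(\alpha_c-\alpha)^2$ and $C(\alpha_c-\alpha)^2$ for $n\geq n_0(\alpha)$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:main} with accuracy $\epsilon/4$ and $\ell_\pm=(1\pm\epsilon)\Delta^2/4$. We have $(2+\epsilon/4)\sqrt{\ell_-}\leq(1-\epsilon/5)\Delta$ and $(2-\epsilon/4)\sqrt{\ell_+}\geq(1+\epsilon/5)\Delta$. By (\ref{eq:med2}), w.o.p.\ $\cD_{\rm cl}(\ell_-)$ and $\cD_{\rm le}(\ell_-,d)$ are nonempty, while $\cD_{\rm cl}(\ell_+)$ and $\cD_{\rm le}(\ell_+,d_0)$ are empty. This proves the claim about $S_n^{\rm cl}$.

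The solutions counted for one reference in $S_n(d)$ are within distance $d_0$ of each other, so $S_n(d)\leq\ell_+$. For the lower bound, take $x\in\cD_{\rm le}(\ell_-,d)$ and move the reference from $x$ to $-x$ in $n$ flips. Each point of $\cN(x,d)$ is exactly $\lfloor dn\rfloor$ flips away from one of these $n+1$ references. Hence $S_n(d)\geq\ell_--\log(n+1)/n$.

For $\kappa=0$ we use the capacity theorem \cite{DS19,Huang24,Shm26}: the largest feasible number of rows, divided by $n$, converges in probability to $\alpha_c\approx0.833$. Put $b=\alpha_c-\alpha$. If $\Delta\geq Cb$, the proof of Lemma \ref{lem:ent}(a) shows that the system stays feasible with $2bn$ further rows. If $\Delta\leq cb$, Lemma \ref{lem:ent}(b) gives $Z_0\leq2^{bn/4}$, and then $bn/2$ further rows remove every solution with probability tending to one. Both alternatives contradict the capacity theorem for large $n$. So $cb\leq\Delta\leq Cb$, and the first part with $\epsilon=1/8$ applies.
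\end{proof}

In particular, close to capacity the breakdown reported in \cite{Bald16,Sto25} cannot mean that the worst case LE vanishes at small distances. Our constants are not explicit, so Theorem \ref{thm:crit} makes no claim about the window $0.77<\alpha<0.78$ itself.

\section{Conclusion}

We asked how rare the dense clusters of the ABP are. At small entropy $\ell$, the solutions in such clusters are as numerous as the solutions with extra margin $2\sqrt\ell$. It makes no difference whether a cluster is defined by proximity, as in local entropy, or by connectivity. The law holds uniformly up to capacity, where it gives the value $\Delta^2/4$ for both the largest cluster and the worst case LE.

Several questions remain. Our proofs use Gaussian patterns, although we expect the constant $2$ to hold more widely. They do not cover cluster sizes below $e^{\log^{12}n}$. They also leave open the correction to $2\sqrt\ell$ when $\ell$ is not small, which is the regime relevant to the thresholds observed for practical algorithms.

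\end{document}
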